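\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\ind}{\mathrm{ind}}

\title{Computational Limits of Relaxing a Projected Prior in Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Continuous relaxations of projected priors, such as the recent gap-shrinkage prior, aim to keep the posterior contraction rate while making computation easy. In this article, we show that the two goals conflict, even when the projection is only soft-thresholding. We consider Gaussian linear regression with $p$ predictors, sparsity of order $k=p^\gamma$ with $\gamma\le 1/5$, designs of bounded condition number, and priors that do not depend on the design. A sampler is required to work for every such design and sparse truth, on average over the noise. Assuming $\NP\ne\RP$, we prove that a prior of any form has no polynomial-time sampler if its posterior in the normal means model contracts at the minimax squared radius $C\sigma^2k\log p$, with one constant $C$ for all fixed noise levels $\sigma$. For priors whose coordinates are conditionally independent and identically distributed, which include the usual spike-and-slab, global-local and $\ell_1$ gap-shrinkage priors, we find the exact order of the loss. Under the same assumption $\NP\ne\RP$, and for any fixed bound larger than one on the condition number, the best squared radius compatible with polynomial time has order $k\log^2p$. It is attained by projecting a Laplace prior onto a lattice. Soft-thresholding attains $k\log p$ in polynomial time on the same designs, so the extra logarithm is a cost of Bayesian updating and not of estimation.
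\end{abstract}

\section{Introduction}
High-dimensional data analysis often relies on sparsity: among many candidate predictors, only a few are expected to matter. Bayesian statistics offers three common ways to express this belief. Spike-and-slab priors place an atom at zero \citep{mitchell1988}. Continuous shrinkage priors replace the atom by a sharp peak \citep{park2008,carvalho2010}. Projected priors pass a continuous variable through a projection or a proximal mapping, which creates exact zeros and extends readily to other structures \citep{xu2023,xu2024}. \citet{duan2026} recently connected the last two approaches. Their gap-shrinkage prior penalizes the duality gap of the projection problem, so that its density can be evaluated without computing the projection, and they give sufficient conditions under which it inherits the contraction rate of the projected prior.

Such relaxations rest on an attractive hope: among the many priors with the right statistical behavior, some should also have a posterior that is easy to compute. There is indeed much room for choice. With $k$ nonzero coefficients among $p$, a squared contraction radius of order $k\log p$ is attained by both discrete and continuous priors \citep{castillo2015,vanderpas2014,song2023}. The obvious log-concave candidate, the Bayesian lasso, is not one of them \citep{castillo2015}. For the others, a cheap density makes each iteration of a sampler cheap, but it says little about the number of iterations.

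Existing guarantees on the total cost restrict the signal or the prior. \citet{yang2016} prove rapid mixing for variable selection under conditions that separate strong coefficients from negligible ones, and show that a natural Markov chain can otherwise be slow. \citet{kumar2025} sample spike-and-slab posteriors under restricted isometry, for data generated from the prior. \citet{montanari2024} treat a fixed product prior with sample size proportional to the dimension, and \citet{xun2025} treat priors that are globally or locally log-concave. On the negative side, posterior sampling is hard for particular priors, built from one-way functions \citep{gupta2024} or from the vertices of a cube \citep{bruna2024}. Subset selection and concave penalized regression are hard as optimization problems \citep{natarajan1995,foster2015,chen2017}, and polynomial-time estimators can lose accuracy on ill-conditioned designs \citep{zhang2014}. To our knowledge, these results leave open whether a better choice of prior gives both the optimal rate and fast computation on well-conditioned designs, where estimation is easy.

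We answer this question in the negative, assuming $\NP\ne\RP$. Our setting has polynomial sparsity, priors chosen before the design, and samplers that must work for every sparse truth, with random noise. Theorem~\ref{thm:all} makes no assumption on the form of the prior. It shows that minimax contraction in the normal means model, with one constant over a sufficiently wide but bounded range of noise levels, already implies that posterior sampling is hard on designs of bounded condition number. Theorems~\ref{thm:lattice} and~\ref{thm:iid} determine how much must be given up when the coordinates are conditionally independent and identically distributed: a squared radius of order $k\log^2p$ is necessary and sufficient for polynomial time. The lower bound persists on designs arbitrarily close to orthogonal. Since the projection here has a closed form, the difficulty does not come from nested optimization, and removing the optimization does not remove it.

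\section{Method}
\subsection{Sparse regression, projection, and relaxation}
Let $y\sim \N(X\theta_0,I_n)$ with $\theta_0\in\R^p$, and write $G=X^\top X$ and $h=X^\top y$. The sufficient statistic and the posterior under a prior $\Pi$ are
\begin{equation}\label{eq:model}
h\sim \N(G\theta_0,G),\qquad
\Pi(d\theta\mid G,h)\propto \exp\bigl(h^\top\theta-\tfrac12\theta^\top G\theta\bigr)\,\Pi(d\theta).
\end{equation}
For a constant $\kappa>1$, we consider the designs
\[
\mathcal G_\kappa=\{G:\ \kappa^{-1}I\preceq G\preceq\kappa I\}.
\]
The coefficients are thus measured in units of their standard error, and a squared radius $k\log p$ corresponds to $\sigma^2k\log(p)/n$ in the usual scaling. Throughout, $\gamma\in(0,1/5]$ is a fixed rational number, $k=\lfloor p^\gamma\rfloor$, and limits are taken as $p\to\infty$.

A prior means a sequence of probability measures, one on each $\R^p$. It may depend on $k$ and $\kappa$, but not on $G$ or $h$. We call it \emph{hierarchical} if the coordinates are independent and identically distributed given a hyperparameter, that is,
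\[
\Pi=\int\nu^{\otimes p}\,\mathcal Q(d\nu)
\]
for some distribution $\mathcal Q$ over probability measures on $\R$. The distribution $\mathcal Q$ may change with $p$.

\begin{example}\label{ex:gap}
Let $\theta_j=\mathrm{sign}(\beta_j)(|\beta_j|-\lambda)_+$, with the $\beta_j$ independent and identically distributed. This is the projected prior for the $\ell_1$ proximal loss. Its relaxation by \citet{duan2026}, with a Cauchy kernel and the dual variable integrated out, gives each coordinate a density proportional to
\begin{equation}\label{eq:gap}
\int_0^\lambda\frac{\exp\{-\alpha(\lambda-u)|\theta_j|\}}{1+(|\theta_j|+u)^2}\,du .
\end{equation}
Both priors are hierarchical, under any hyperprior on $(\alpha,\lambda)$. So are the horseshoe prior and the spike-and-slab prior with a random inclusion probability.
\end{example}

\subsection{Contraction and tractability}
We now formalize the two goals of a relaxation.

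\begin{definition}\label{def:rate}
A prior has \emph{rate} $K=K_p$ on $\mathcal G_\kappa$ if
\[
\sup_{G\in\mathcal G_\kappa}\ \sup_{\|\theta_0\|_0\le k}\
E\,\Pi\bigl(\|\theta-\theta_0\|_2^2>Kk\mid G,h\bigr)\to0 .
\]
\end{definition}

\begin{definition}\label{def:tractable}
A prior is \emph{tractable on $\mathcal G_\kappa$ at sparsity $s$} if there is a randomized algorithm with input $(G,h)$, output in $\Z^p$, and running time polynomial in $p$, with the following property. For all large $p$, all $G\in\mathcal G_\kappa$, and all $\theta_0$ with $\|\theta_0\|_0\le s$ and $\|\theta_0\|_2\le p$, the total variation distance between the law of the output and the posterior law of $(\lceil\theta_1\rceil,\ldots,\lceil\theta_p\rceil)$ has expectation at most $1/2$ under \eqref{eq:model}.
\end{definition}

The algorithm reads as many binary digits of its input as its time allows. The requirement is deliberately weak. It asks for one draw, rounded at the scale of the noise, with constant error, on data from a correctly specified model. Any algorithm is allowed, including Markov chains on an augmented space.

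\begin{remark}\label{rem:twostage}
The two goals are compatible if the output need not be a posterior. Draw $\beta\sim\N(G^{-1}h,G^{-1})$ and soft-threshold it at $\lambda=\{8\log p/\lambda_{\min}(G)\}^{1/2}$. Marginally $\beta-\theta_0\sim\N(0,2G^{-1})$, so $\|\beta-\theta_0\|_\infty\le\lambda$ with probability at least $1-2/p$. On this event, the squared error of the thresholded draw is at most $4\lambda^2k=32k\log p/\lambda_{\min}(G)$. This is a projection of posterior draws in the sense of \citet{lin2014}, and it resembles the two-stage alternative mentioned by \citet{duan2026}.
\end{remark}

\subsection{Lattice-projected prior}
Our positive result uses a projection onto a nonconvex set. Put
\[
\rho=2\kappa,\qquad a=1/\lceil3\rho^{5/2}\rceil,\qquad \lambda=4a^{-1}\log p .
\]
Draw $\beta$ with density proportional to $\exp(-\lambda\|\beta\|_1)$, and let $\theta$ be its Euclidean projection onto the lattice $a\Z^p$. We call the law of $\theta$ the \emph{lattice-projected prior}. Its coordinates are independent, with a symmetric law $\nu$ satisfying
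\begin{equation}\label{eq:ratios}
\nu(0)=1-p^{-2},\qquad
\frac{\nu(a)}{\nu(0)}=\frac{p^{-2}+p^{-4}}2,\qquad
\frac{\nu(ja+a)}{\nu(ja)}=p^{-4}\quad(j\ge1).
\end{equation}
Hence the prior is very sparse, and yet $\nu$ is a log-concave sequence. As the evidence for a predictor grows, its coefficient leaves zero in small steps of size $a$.

\section{Posterior computation}
We sample under the lattice-projected prior by the Gaussian augmentation used by \citet{bauerschmidt2019} for spin systems and by \citet{montanari2024} for regression. Let $M=\rho I-G$, and introduce $\varphi\mid\theta\sim\N(M\theta,M)$. Given $\varphi$, the coordinates of $\theta$ are independent, with
\begin{equation}\label{eq:conditional}
\Pi(\theta_j=x\mid\varphi,G,h)=\exp\bigl\{(h_j+\varphi_j)x-\rho x^2/2-\psi(h_j+\varphi_j)\bigr\}\,\nu(x),\qquad x\in a\Z,
\end{equation}
where $\psi$ is the logarithm of the normalizing constant. The marginal posterior of $\varphi$ has density proportional to $e^{-U}$, with
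\begin{equation}\label{eq:potential}
U(\varphi)=\tfrac12\varphi^\top M^{-1}\varphi-\sum_{j=1}^p\psi(h_j+\varphi_j).
\end{equation}
The sampler draws $\varphi$ by Langevin Monte Carlo, and then draws $\theta$ from \eqref{eq:conditional}. The spacing $a$ is chosen to make $U$ strongly convex, however sparse the prior is.

\begin{theorem}\label{thm:lattice}
Fix $\kappa>1$, and consider the lattice-projected prior.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item For every $G\in\mathcal G_\kappa$ and every $h$, we have $\rho^{-3}I\preceq\nabla^2U\preceq I$. The posterior can be sampled within total variation distance $\varepsilon$ in time polynomial in $p$, $1/\varepsilon$ and $\log(2+\|h\|_2)$. In particular, the prior is tractable on $\mathcal G_\kappa$ at every sparsity.
\item The prior has rate $C_0\kappa^7\log^2p$ on $\mathcal G_\kappa$, where $C_0$ is an absolute constant.
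\end{enumerate}
\end{theorem}

The prior does not use the value of $k$, and the theorem needs no lower bound on the nonzero coefficients. Its rate exceeds that of Remark~\ref{rem:twostage} by a factor of order $\log p$. We next ask whether a different prior can do better.

\section{Theory on contraction rate and computational hardness}
The results of this section assume $\NP\ne\RP$, meaning that $\NP$-complete problems have no randomized polynomial-time algorithm.

\subsection{Arbitrary priors}
We first allow any dependence among the coordinates, with no symmetry and no density. The only statistical assumption concerns the normal means model, where $G=tI$ and the noise variance is $1/t$.

\begin{theorem}\label{thm:all}
There is an absolute constant $c_1$ with the following property. Let $C\ge1$ and $\kappa\ge(2C)^{c_1}$ be constants. Let $\Pi$ be any prior such that, for every fixed $t\in[\kappa^{-1},1]$,
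\begin{equation}\label{eq:minimax}
\sup_{\|\theta_0\|_0\le k}E\,\Pi\bigl(\|\theta-\theta_0\|_2^2>Ct^{-1}k\log p\mid tI,h\bigr)\to0 .
\end{equation}
If $\NP\ne\RP$, then $\Pi$ is not tractable on $\mathcal G_\kappa$ at sparsity $\kappa k$.
\end{theorem}

Condition \eqref{eq:minimax} holds, with a constant $C$ that does not depend on $t$, for the spike-and-slab priors of \citet[Theorem 2]{castillo2015} with a fixed Laplace slab. Theorem~\ref{thm:all} says that no modification of such a prior can retain \eqref{eq:minimax} and become tractable. In contrast, the procedure of Remark~\ref{rem:twostage} runs in polynomial time and attains $C=32$ for every $\kappa$.

The difficulty in the proof is that we know nothing about $\Pi$ except how its posterior behaves. We recover two properties from \eqref{eq:minimax}. First, by following the marginal likelihood while the precision is repeatedly doubled, we obtain a lower bound on the weight near any given sparse vector. Second, by placing the correlated predictors at random positions, we force a cost of order $\log p$ for each of them that is active, whether or not the prior was built with such a penalty. Together, the two properties make a posterior draw solve a subset selection problem to within a constant factor, and the design is chosen so that this is hard.

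\subsection{Hierarchical priors}
For hierarchical priors, we can take $\kappa$ arbitrarily close to one and match the order of the rate in Theorem~\ref{thm:lattice}.

\begin{theorem}\label{thm:iid}
For every $\kappa>1$ there is $c=c(\kappa)>0$ with the following property. If $\NP\ne\RP$, then no hierarchical prior both has rate $c\log^2p$ on $\mathcal G_\kappa$ and is tractable on $\mathcal G_\kappa$ at sparsity $k$.
\end{theorem}

Intuitively, the threshold arises as follows. A null coordinate must be active with probability at most a negative power of $p$. A rate $K$ requires it to become active once $h_j$ reaches the order $\sqrt K$. The likelihood contributes a factor $\exp(h_j\theta_j)$, so the coordinate must leave zero by a jump of order at least $\log(p)/\sqrt K$. When $K$ is a small multiple of $\log^2p$, this jump is large. A weak positive correlation then prevents two predictors from being active together, and the posterior behaves like a hard-core model on the graph of correlations. At high activity, such models encode the maximum independent set problem \citep{luby1999}. The proof makes this precise without knowing where the jump occurs or how large it is.

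For product priors, the same proof gives conditions that can be checked directly.

\begin{corollary}\label{cor:product}
Let $\Pi=\nu^{\otimes p}$. Suppose that, for some constant $A_0$ and all large $p$,
\[
\nu\bigl(|x|>1/\log p\bigr)\le p^{-1/2},\qquad
\nu\bigl(\sqrt{\log p}\le x\le2\sqrt{\log p}\bigr)\ge p^{-A_0}.
\]
If $\NP\ne\RP$, then $\Pi$ is not tractable on $\mathcal G_\kappa$ at sparsity $k$, for any $\kappa>1$.
\end{corollary}

\begin{example}
The conditions hold for a standard Gaussian soft-thresholded at $\sqrt{2\log p}$, and for the horseshoe prior with global scale $1/p$. They also hold for the gap-shrinkage density \eqref{eq:gap} with fixed $\alpha>0$ and $\lambda=p$. Indeed, the total mass of \eqref{eq:gap} is $O(p)$, and the region $u\le1$, $|\theta_j|\le1/p$ shows that it is at least a multiple of $1/p$. Splitting at $u=p/2$, the mass of $|\theta_j|>1/\log p$ is at most
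\[
O\bigl(pe^{-\alpha p/(2\log p)}\bigr)+2\int_{1/\log p}^\infty\frac{dx}{\alpha x(x+p/2)^2}=O(p^{-2}\log p).
\]
This gives the first condition, and the region $u\ge p-1/p$ gives the second. Thus both the projected prior and its relaxation lead to hard posteriors.
\end{example}

\section{Discussion}
The results suggest judging a relaxation by how a coefficient moves away from zero, in addition to how easily its density can be evaluated. Smoothing the spike does not shorten the jump to the slab, while the discrete lattice prior does. The results also give a reason to study the projection of posterior draws, which attains in polynomial time a guarantee that Theorem~\ref{thm:all} rules out for posteriors.

Several questions remain. First, our lower bounds are for a worst-case design and sparse truth. They do not exclude fast computation for random designs, for well-separated signals, for data drawn from the prior, or for priors that depend on the design. Second, the sharp order $\log^2p$ is proved only for hierarchical priors. For arbitrary priors, we show that the constant in \eqref{eq:minimax} must grow at least as a power of $\kappa$, and we do not know whether a full logarithm is lost. Third, it would be interesting to find tractable counterparts of the lattice prior for fused and low-rank structures.

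\appendix

\bigskip
{\centering\huge\textbf{Supplementary Material}\par}

\section{Proofs}
We write $\|\cdot\|$ for the Euclidean norm, and ``with high probability'' means with probability tending to one. Both reductions below generate $h$ from a Gaussian law with rational mean and covariance. Any polynomial number of its binary digits can be generated in polynomial time, with exponentially small total variation error, which we ignore. Both reductions accept only after verifying a certificate, so they never accept a negative instance. They accept a large positive instance with probability at least $1/2-o(1)$, which implies $\NP=\RP$.

\subsection{Proof of Theorem~\ref{thm:lattice}}
\begin{proof}
Let $V(x)=\log\{\nu(0)/\nu(x)\}$ for $x\in a\Z$. By \eqref{eq:ratios}, $V$ is convex on the lattice, is $\lambda$-Lipschitz, and satisfies $V(x)\ge\lambda|x|/2$.

\medskip\noindent\textbf{1. Strong convexity.}
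Let $(P_i)_{i\in\Z}$ be the probabilities in \eqref{eq:conditional}, indexed so that a mode is at $i=0$. The second differences of $\log P_i$ are at most $-\rho a^2$. For $i\ge0$, it follows that $P_{i+1}\le P_ie^{-\rho a^2i}$, hence $P_i-P_{i+1}\ge\rho a^2iP_{i+1}$. Multiplying by $i$ and summing,
\[
\rho a^2\sum_{i\ge1}(i-1)^2P_i\le\sum_{i\ge1}P_i .
\]
Adding the same bound for the negative indices gives $a^2\sum_i(|i|-1)_+^2P_i\le1/\rho$. By the triangle inequality in $L^2$, the variance of \eqref{eq:conditional} satisfies
\[
0\le\psi''\le(\rho^{-1/2}+a)^2\le\rho^{-1}(1+\rho^{-2}).
\]
Since $\kappa I\preceq M\preceq(\rho-2/\rho)I$, we also have $\rho^{-1}(1+2\rho^{-2})I\preceq M^{-1}\preceq I$. The bounds on $\nabla^2U$ follow from \eqref{eq:potential}.

For a potential whose Hessian lies between two positive multiples of $I$, Langevin Monte Carlo started from a Gaussian at the mode reaches total variation error $\varepsilon$ in a number of steps polynomial in $p$, $1/\varepsilon$ and the condition number \citep{dalalyan2017}. Gradient descent finds the mode at a geometric rate. Because $P_i$ has Gaussian tails, one can evaluate $\psi'$ and sample \eqref{eq:conditional} to exponential accuracy with polynomially many terms. This proves (i).

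\medskip\noindent\textbf{2. Contraction.}
Let $S$ be the support of $\theta_0$, and let $\theta'$ be a nearest lattice point to $\theta_0$. Then $\theta'$ is supported in $S$ and $\|\theta'-\theta_0\|\le a\sqrt k$. With probability at least $1-2p\exp\{-\lambda^2/(32\kappa)\}\to1$, we have $\|h-G\theta_0\|_\infty\le\lambda/4$. On this event, for $z\in a\Z^p$ and large $p$,
\begin{align*}
\log\frac{\Pi(\theta'+z\mid G,h)}{\Pi(\theta'\mid G,h)}
&\le (h-G\theta')^\top z-\tfrac12z^\top Gz-\tfrac\lambda2\|z_{S^c}\|_1+\lambda\|z_S\|_1\\
&\le-\tfrac\lambda4\|z\|_1+2\lambda\sqrt k\,\|z\|-\|z\|^2/(2\kappa).
\end{align*}
If $\|z\|\ge8\kappa\lambda\sqrt k$, the right-hand side is at most $-\lambda\|z\|_1/4-16\lambda^2$. Moreover,
\[
\sum_{z\in a\Z^p}e^{-\lambda\|z\|_1/4}=\{1+2/(p-1)\}^p\le e^4 .
\]
Therefore the posterior probability of $\|\theta-\theta_0\|>9\kappa\lambda\sqrt k$ is at most $e^{4-16\lambda^2}\to0$. Since $\kappa^2\lambda^2=O(\kappa^7\log^2p)$, this proves (ii).
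\end{proof}

\subsection{A hard least squares problem}
A \emph{projection game} consists of a bipartite graph, an alphabet $[q]$, and a map $\pi_e:[q]\to[q]$ for each edge $e=(v,w)$, where $v$ is the left endpoint. A labeling $(\sigma_v)$ of the vertices satisfies $e$ if $\pi_e(\sigma_v)=\sigma_w$. The value of the game is the largest fraction of edges satisfied by one labeling. We use the following consequence of the PCP and parallel repetition theorems \citep{arora1998,raz1998,feige1998}.

\begin{quote}
For every fixed $s\in(0,1/2)$ there is $q\le s^{-O(1)}$ such that it is $\NP$-hard to distinguish projection games of value $1$ from those of value less than $s$, on regular graphs with alphabet $[q]$.
\end{quote}

The usual statement has left degree $d_1$ and right degree $d_2$. Replacing each left vertex by $d_1$ copies and each right vertex by $d_2$ copies, and joining all copies of adjacent vertices, makes the graph regular and preserves the value.

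We encode a game by linear equations, an idea that goes back to \citet{arora1997}; see also \citet{foster2015}. Let the graph have $k$ vertices and degree $d$. For $b>0$ and a vector $x=(x_{v\sigma})$ indexed by vertices and labels, define
\[
Q(x)=\sum_v\Bigl(\sum_\sigma x_{v\sigma}-b\Bigr)^2
+\frac1d\sum_{e=(v,w)}\sum_{\tau\in[q]}\Bigl(x_{w\tau}-\sum_{\sigma:\,\pi_e(\sigma)=\tau}x_{v\sigma}\Bigr)^2
=:\|Ax-y_0\|^2,
\]
where the first sum is over all $k$ vertices.

\begin{lemma}\label{lem:game}
The following hold.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item If $x$ has at most $s$ nonzero entries at each vertex, then $\|Ax\|^2\le3s\|x\|^2$.
\item If the game has value $1$, then $Q(x^*)=0$ for some $x^*$ that has exactly one nonzero entry at each vertex, equal to $b$.
\item Let $\Gamma\ge1$. If $\|x\|_0\le\Gamma k$ and $Q(x)\le kb^2/(400\Gamma)$ for some $x$, then the value is at least $1/(512\Gamma^2)$.
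\end{enumerate}
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, the two sums in $\|Ax\|^2$ are at most $s\|x\|^2$ and $2s\|x\|^2$. This gives (i). For (ii), put $b$ at the labels of a satisfying labeling.

For (iii), call a label active at $v$ if $x_{v\sigma}\ne0$. At most $k/16$ vertices have more than $16\Gamma$ active labels, and at most $k/100$ have $\sum_\sigma x_{v\sigma}<b/2$. Discard the edges that meet these vertices; they form a fraction at most $1/8+1/50$ of the $kd/2$ edges. Suppose that a remaining edge $e=(v,w)$ is satisfied by no pair of active labels. Its contribution to $Q(x)$ is then at least
\[
d^{-1}\sum_\tau x_{w\tau}^2\ge b^2/(64\Gamma d).
\]
Such edges form a fraction at most $128/400$. Hence at least half of all edges remain and are satisfied by some pair of active labels. Choosing an active label uniformly at each vertex that has one satisfies each of these edges with probability at least $(16\Gamma)^{-2}$.
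\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}
\begin{proof}
Let $r$ be the least positive integer such that
\[
2^r\ge2000(r+9)\Gamma,\qquad\text{where }\Gamma=\lceil5C(r+9)\rceil .
\]
Let $q$ be the alphabet size for $s=1/(512\Gamma^2)$. Both $2^r$ and $q$ are polynomially bounded in $2C$, so a suitable $c_1$ ensures $\kappa\ge\max(2^r,3q+1)$.

Given a game with $k$ vertices, take $p=\lceil k^{1/\gamma}\rceil$, so that $k=\lfloor p^\gamma\rfloor$. Put
\[
t_0=2^{-r},\qquad b=\bigl\lceil(2^rC\log p)^{1/2}\bigr\rceil,\qquad D^2=t_0kb^2,\qquad m=qk .
\]
Then $Ck\log p\le D^2=\{1+o(1)\}Ck\log p$. Since $r$, $q$ and $\Gamma$ are constants, $m=o(D^2)$ and $D^2=o(p^{1/4})$.

\medskip\noindent\textbf{1. The reduction.}
Place the $m$ coordinates of the game in $[p]$ by a uniformly random injection, with image $B$. Let $G$ be block diagonal, equal to $t_0I+A^\top A$ on $B$ and to $I$ on $B^c$. Let $\theta_0$ equal $(t_0I+A^\top A)^{-1}A^\top y_0$ on $B$ and zero elsewhere. By Lemma~\ref{lem:game}(i), $G\in\mathcal G_\kappa$. Also $\|\theta_0\|_0\le\kappa k$, and $\|\theta_0\|\le p$ for large $p$.

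Generate $h\sim\N(G\theta_0,G)$ and run the sampler. Let $x$ be the restriction of its output to $B$, with the entries $\pm1$ replaced by zero. Accept if $x$ meets the two conditions in Lemma~\ref{lem:game}(iii). A game of value less than $s$ is never accepted. It remains to prove that, for a game of value $1$, an exact posterior draw leads to acceptance with high probability.

Let $\theta^*\in\R^p$ be the image of the vector $x^*$ in Lemma~\ref{lem:game}(ii), and let $S\subset B$ be its support. Then $|S|=k$ and $\|\theta^*\|^2=D^2/t_0$. Take a standard Brownian motion $W$ in $\R^p$ and a standard Gaussian vector $\xi$, independent of each other and of the injection. With $W'=W_1-W_{t_0}$, we can represent the data as
\[
h_B=(W_{t_0})_B+A^\top(y_0+\xi),\qquad h_{B^c}=(W_{t_0})_{B^c}+W'_{B^c}.
\]
Define a probability measure $\mu$ and an unnormalized measure $\tilde\mu$ by
\[
\mu=\Pi(\cdot\mid t_0I,W_{t_0}),\qquad \tilde\mu(d\theta)=L(\theta)\mu(d\theta),\qquad
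L(\theta)=\exp\bigl\{\theta_{B^c}^\top W'_{B^c}-\tfrac12(1-t_0)\|\theta_{B^c}\|^2\bigr\}.
\]
Note that $\mu$ is independent of the injection, and that $L(\theta)$ has mean one over $W'$. The posterior $\Pi(\cdot\mid G,h)$ is proportional to $e^{F}\tilde\mu$, where
\[
F(\theta)=\xi^\top A(\theta_B-x^*)-Q(\theta_B)/2 .
\]
With high probability, the projection of $\xi$ onto the range of $A$ has squared norm at most $2m$. On that event, for all $\theta$,
\begin{equation}\label{eq:F}
-\tfrac34Q(\theta_B)-2m\le F(\theta)\le-\tfrac14Q(\theta_B)+2m .
\end{equation}

\medskip\noindent\textbf{2. Lower bound on the normalizing constant.}
For $t\ge t_0$, let
\[
\mathcal Z_t=\int\exp\bigl\{t_0\theta^\top\theta^*+(W_t-W_{t_0})^\top(\theta-\theta^*)-\tfrac12(t-t_0)\|\theta-\theta^*\|^2\bigr\}\,\mu(d\theta).
\]
After normalization, the measure being integrated is $\Pi_t=\Pi(\cdot\mid tI,t\theta^*+W_t)$. This is a normal means posterior with the $k$-sparse truth $\theta^*$, while $\mu$ is one with truth zero. By \eqref{eq:minimax} and Markov's inequality, with high probability,
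\[
\mu\bigl(\|\theta\|^2\le D^2/t_0\bigr)\ge\tfrac34,\qquad
\Pi_t\bigl(\|\theta-\theta^*\|^2\le D^2/t\bigr)\ge\tfrac34\quad\text{for }t=t_0,2t_0,4t_0,\ldots,1 .
\]
The first bound gives $\mathcal Z_{t_0}\ge e^{-D^2}/2$. Let $z_t$ be the mean of $\theta-\theta^*$ under $\Pi_t$ conditioned on the ball in the second bound. Jensen's inequality on this ball gives
\[
\frac{\mathcal Z_{2t}}{\mathcal Z_t}
=\int e^{(W_{2t}-W_t)^\top(\theta-\theta^*)-t\|\theta-\theta^*\|^2/2}\,\Pi_t(d\theta)
\ge\tfrac12\exp\bigl\{(W_{2t}-W_t)^\top z_t-D^2/2\bigr\}.
\]
Given $W_t$ and the injection, the inner product on the right is a centered Gaussian with variance at most $D^2$. Since $D\to\infty$, each of the $r$ ratios is at least $e^{-D^2}$ with high probability. Hence $\mathcal Z_1\ge e^{-(r+1)D^2}/2$.

Now consider the set
\[
\mathcal N=\{\theta:\ \|\theta-\theta^*\|\le D,\ \|\theta_{B\setminus S}\|\le1\}.
\]
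The measure $\Pi_1$ is determined by $(S,W_1)$. Given this pair, $B\setminus S$ is a uniformly random subset of $S^c$ of size $m-k$. Therefore
\[
E\,\Pi_1\bigl(\|\theta-\theta^*\|\le D,\ \|\theta_{B\setminus S}\|>1\bigr)\le mD^2/(p-k)\to0,
\]
and $\Pi_1(\mathcal N)\ge1/2$ with high probability. On $\mathcal N$ we have $t_0\theta^\top\theta^*\le2D^2$. With high probability also $\|W'_B\|^2\le2m\le D^2$, so the integrand of $\mathcal Z_1$ is at most $e^{3D^2}L(\theta)$ on $\mathcal N$. It follows that
\[
\tilde\mu(\mathcal N)\ge\tfrac12\mathcal Z_1e^{-3D^2}\ge\tfrac14e^{-(r+4)D^2}.
\]
Apply Lemma~\ref{lem:game}(i) separately to the parts of $\theta-\theta^*$ on $S$ and on $B\setminus S$. On $\mathcal N$ this gives $Q(\theta_B)^{1/2}\le\sqrt3D+\sqrt{3q}\le2D$ for large $p$. By \eqref{eq:F}, with high probability,
\begin{equation}\label{eq:denominator}
\int e^F\,d\tilde\mu\ge\tfrac14e^{-(r+7)D^2-2m}\ge e^{-(r+8)D^2}.
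\end{equation}
The coefficient of $D^2$ does not involve $q$, which is why $q$ could be chosen after $r$ and $\Gamma$.

\medskip\noindent\textbf{3. Upper bounds on the unfavorable sets.}
Let $J(\theta)=\{j:|\theta_j|>1\}$, and define
\begin{gather*}
\mathcal B_1=\{Q(\theta_B)>4(r+9)D^2\},\qquad
\mathcal B_2=\{|J(\theta)|\le p^{3/4},\ |J(\theta)\cap B|>\Gamma k\},\\
\mathcal B_3=\{|J(\theta)|>p^{3/4}\}.
\end{gather*}
We claim that, with high probability,
\begin{equation}\label{eq:numerator}
\int_{\mathcal B_i}e^F\,d\tilde\mu\le\exp\{-(r+9)D^2+O(m)\},\qquad i=1,2,3 .
\end{equation}
Since $E\tilde\mu(\R^p)=1$, we have $\tilde\mu(\R^p)\le e^m$ with high probability. Together with \eqref{eq:F}, this proves the claim for $\mathcal B_1$.

For $\mathcal B_2$, fix $\theta$ with $|J(\theta)|\le p^{3/4}$. Any given $\Gamma k$ coordinates of the game are all placed in $J(\theta)$ with probability at most $p^{-\Gamma k/4}$. Averaging first over $W'$ and then over the injection,
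\[
E\tilde\mu(\mathcal B_2)\le2^mp^{-\Gamma k/4}\le2^me^{-(r+9)D^2}
\]
for large $p$. The claim follows from Markov's inequality and $F\le2m$.

For $\mathcal B_3$, put $p'=p-m$ and $Y=W'_{B^c}/\sqrt{1-t_0}\sim\N(0,I_{p'})$. The event $\mathcal A=\{\|Y\|^2\le p'+p^{2/3}\}$ has probability tending to one. As a function of $Y$, $L(\theta)$ is the likelihood ratio of $\N(v,I)$ to $\N(0,I)$, where $v=\sqrt{1-t_0}\,\theta_{B^c}$. For $\theta\in\mathcal B_3$ and large $p$, we have $\|v\|^2\ge p^{3/4}/2$. The Chernoff bound for a noncentral chi-square variable, with parameter $u=p^{-1/2}$, yields
\[
E\{L(\theta)1_{\mathcal A}\}\le e^{u(p'+p^{2/3})}(1+2u)^{-p'/2}e^{-u\|v\|^2/(1+2u)}\le\exp\bigl(p^{1/6}+1-p^{1/4}/4\bigr).
\]
Integrating over $\mu$, applying Markov's inequality, and using $D^2=o(p^{1/4})$ completes the proof of \eqref{eq:numerator}.

\medskip\noindent\textbf{4. Combining the bounds.}
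By \eqref{eq:denominator}, \eqref{eq:numerator} and $m=o(D^2)$, a posterior draw avoids all three sets with high probability. The vector $x$ formed from this draw is supported in $J(\theta)\cap B$, so $\|x\|_0\le\Gamma k$. Also $\|x-\theta_B\|^2\le4m$, so $\|A(x-\theta_B)\|^2\le12qm=o(D^2)$. For large $p$,
\[
Q(x)\le5(r+9)D^2\le2^rD^2/(400\Gamma)=kb^2/(400\Gamma).
\]
Thus the reduction accepts with high probability when it uses an exact draw, and with probability at least $1/2-o(1)$ when it uses the sampler.
\end{proof}

\subsection{Independent sets from a product prior}
Fix $\kappa>1$ and put $\delta=1-1/\kappa$. For a probability measure $\nu$ on $\R$, define a probability measure $\mu$ and a smooth convex function $\Lambda$ by
\[
\mu(dx)\propto e^{-x^2/(2\kappa)}\nu(dx),\qquad
\Lambda(t)=\log\int e^{tx-\delta x^2/2}\mu(dx)\le\frac{t^2}{2\delta}.
\]
Let $H$ be a graph with $m$ vertices, maximum degree at most three, and adjacency matrix $A_H$. Write $\ind(H)$ for the size of its largest independent set, and $e(S)$ for the number of edges within a vertex set $S$. Deleting an endpoint of each such edge shows that $|S|-e(S)\le\ind(H)$. Under the prior $\nu^{\otimes m}$ and the design $G_H=I+(\delta/24)A_H$, the posterior is proportional to $e^{\mathcal E}\mu^{\otimes m}$, where
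\begin{equation}\label{eq:energy}
\mathcal E(\theta)=\sum_j\bigl(h_j\theta_j-\tfrac\delta2\theta_j^2\bigr)-\frac\delta{24}\sum_{\{i,j\}\text{ an edge}}\theta_i\theta_j .
\end{equation}

\begin{lemma}\label{lem:gadget}
For every $\varepsilon>0$ there is $c'=c'(\kappa,\varepsilon)\in(0,1/4)$ such that the following holds for all sufficiently large $p$. Suppose that $\nu$ satisfies
\begin{equation}\label{eq:conditions}
\mu\bigl(|x|>1/\log p\bigr)\le p^{-1/2},\qquad \max_{0\le t\le c'\log p}\Lambda(t)\ge1 .
\end{equation}
Then there are positive integers $t^*\le\log p$ and $\ell$ with the following property. For every $H$ as above and every $h$ with $\sum_j|h_j-t^*|^3\le2m$, the set $S=\{j:\theta_j>\ell\}$ satisfies
\[
|S|-e(S)\ge\ind(H)-\varepsilon m
\]
with posterior probability at least $1-e^{-m}$.
\end{lemma}

\begin{proof}
The constants in $O(\cdot)$ depend only on $\kappa$. We take $c'$ small, and write $\eta=1/\log p$ and $J=1/(4c')>8$.

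\medskip\noindent\textbf{1. Locating the jump.}
Since $\Lambda(0)\le0$, there is $t_1\in(0,c'\log p]$ with $\Lambda(t_1)=1$. By \eqref{eq:conditions},
\[
\int_{x\le J}e^{t_1x}\mu(dx)\le e^{c'}+p^{-1/2}e^{t_1J}\le e^{c'}+p^{-1/4}\le e-1 .
\]
Thus the region $x>J$ contributes at least one to $e^{\Lambda(t_1)}$, and consequently $\Lambda(t_1+1)\ge J$.

By convexity, $\Lambda\ge1$ on $[t_1,\infty)$. Let $\tau$ maximize $\Lambda(t)^{1/3}-t$ on this half-line; a maximizer exists because $\Lambda$ grows at most quadratically. Put $\omega=\Lambda(\tau)^{1/3}$. Comparison with $t_1+1$ gives
\begin{equation}\label{eq:omega}
\omega\ge(J^{1/3}-1)+(\tau-t_1).
\end{equation}
In particular $\omega>1$, so $\tau>t_1$ and $\Lambda'(\tau)=3\omega^2$. Convexity and maximality now give, for every real $z$,
\begin{equation}\label{eq:sandwich}
\Lambda(\tau+z)\ge\omega^3-3\omega^2|z|,\qquad \Lambda(\tau+|z|)\le(\omega+|z|)^3 .
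\end{equation}
From $(\tau-t_1)^3\le\omega^3\le\tau^2/(2\delta)$, we get $\tau\le\max(2t_1,4/\delta)$. Hence $t^*=\lceil\tau\rceil\le\log p$ for large $p$. Set $\ell=\lceil\omega^{7/4}\rceil$, and write $h_j=\tau+z_j$. The assumption on $h$ implies $\sum_j(1+|z_j|)^3=O(m)$.

\medskip\noindent\textbf{2. Lower bound on the normalizing constant.}
Take a largest independent set, and restrict every coordinate outside it to $[-\eta,\eta]$. Given those coordinates, the integral over the independent set factorizes. The factor for vertex $j$ is $\exp\Lambda(\tau+z_j')$, for some $z_j'$ with $|z_j'-z_j|\le1$. Since $\eta\tau\le1$ and $\mu([-\eta,\eta])\ge1/2$, the restricted coordinates contribute a factor of at least $e^{-O(m)}$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:partition}
\int e^{\mathcal E}d\mu^{\otimes m}\ge\exp\{\omega^3\ind(H)-O(\omega^2m)\}.
\end{equation}

\medskip\noindent\textbf{3. Upper bound for a given set $S$.}
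An edge contributes positively to \eqref{eq:energy} only if its endpoints have values $x>0$ and $-y<0$. Its contribution $\delta xy/24$ is at most $\tau y/3$ if $x\le8\tau/\delta$, and at most $\delta(x^2+y^2)/48$ otherwise. We assign these terms to the corresponding endpoints. Each vertex has at most three edges. So the total for a vertex with value $-y<0$ is at most
\[
-(\tau+z_j)y-\tfrac\delta2y^2+\tau y+\tfrac\delta{16}y^2\le z_j^2/\delta,
\]
and the total for a vertex with value $x>8\tau/\delta$ is at most
\[
(\tau+z_j)x-\tfrac\delta2x^2+\tfrac\delta{16}x^2\le z_jx-\tfrac{5\delta}{16}x^2\le z_j^2/\delta .
\]
Define $f_j(x)=(\tau+z_j)x-\delta x^2/2$ for $0\le x\le8\tau/\delta$, and $f_j(x)=z_j^2/\delta$ otherwise. With $S=\{j:\theta_j>\ell\}$, we have shown that
\[
\mathcal E(\theta)\le\sum_jf_j(\theta_j)-\frac{\delta\ell^2}{24}\,e(S).
\]
Using \eqref{eq:sandwich} for the first integral below, and $\tau\le t_1+\omega$ with $\Lambda(t_1)=1$ for the second,
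\[
\int_{x>\ell}e^{f_j}d\mu\le e^{(\omega+|z_j|)^3}+e^{z_j^2/\delta},\qquad
\int_{x\le\ell}e^{f_j}d\mu\le e^{1+(\omega+|z_j|)\ell}+e^{z_j^2/\delta}.
\]
By \eqref{eq:omega}, we can make $\omega$ as large as we wish by decreasing $c'$. In particular, we may assume $\delta\ell^2/24\ge\omega^3$. The integral of $e^{\mathcal E}$ over the vectors that produce a given $S$ is then at most
\[
\exp\bigl[\omega^3\{|S|-e(S)\}+O(\omega^{11/4}m)\bigr].
\]
Sum over the sets with $|S|-e(S)<\ind(H)-\varepsilon m$, and divide by \eqref{eq:partition}. Their posterior probability is at most $2^m\exp\{-\varepsilon\omega^3m+O(\omega^{11/4}m)\}$, which is at most $e^{-m}$ when $c'$ is small enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iid}}
\begin{proof}
Decreasing $\kappa$ if necessary, we may assume that it is rational. We use the hardness of approximating independent sets in graphs of maximum degree three \citep{arora1998,berman1999}. In its gap form, it gives an absolute constant $\varepsilon>0$ for which the following task is $\NP$-hard: given such a graph $H$ on $m$ vertices and an integer $i_0$, distinguish $\ind(H)\ge i_0$ from $\ind(H)<i_0-\varepsilon m$. Take a rational $c'$ as in Lemma~\ref{lem:gadget}, and let $c=(c'/11)^2$.

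\medskip\noindent\textbf{1. The reduction.}
Take $p=\lceil m^{2/\gamma}\rceil$, so that $k=m^2$, and put $R=\lceil10\sqrt c\,\log p\rceil$. We use a block diagonal design with three kinds of coordinates.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item For each integer $1\le t\le\log p$, there is a copy of $H$, with design $G_H$ and true value $tG_H^{-1}\mathbf 1$.
\item There are $\lfloor k/2\rfloor$ signal coordinates, with $G_{jj}=1$ and true value $R$.
\item The remaining coordinates are null, with $G_{jj}=1/\kappa$ and true value zero.
\end{enumerate}
Then $G\in\mathcal G_\kappa$, and for large $m$ we have $\|\theta_0\|_0\le k$ and $\|\theta_0\|\le p$. Generate $h$ and run the sampler. In each copy of $H$, consider the sets $S$ of vertices whose output exceeds an integer threshold; there are at most $m+1$ distinct such sets. Accept if one of them has $|S|-e(S)\ge i_0-\varepsilon m$. A negative instance is never accepted.

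We show that an exact posterior draw leads to acceptance of a positive instance with high probability. Such a draw can be generated by first drawing $\nu$ from its posterior, and then drawing $\theta$ given $(\nu,h)$. In the second step, the blocks are independent.

\medskip\noindent\textbf{2. The hyperparameter satisfies \eqref{eq:conditions}.}
By the assumed rate and Markov's inequality, with high probability the pair $(\nu,h)$ satisfies
\begin{equation}\label{eq:goodnu}
\Pi\bigl(\|\theta-\theta_0\|^2\le ck\log^2p\mid\nu,G,h\bigr)>1/2 .
\end{equation}
With high probability, at least $p/3$ null coordinates have $h_j\ge0$, at least $p/3$ have $h_j\le0$, and at least $k/5$ signal coordinates have $h_j\le R$. We work on these events and use two standard facts. An exponential tilt is stochastically increasing in its parameter. Also, if a $\mathrm{Binomial}(N,w)$ variable is at most $x$ with probability greater than $1/2$, then $Nw\le x+1$, because its median is at least $\lfloor Nw\rfloor$.

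Given $(\nu,h)$, a null coordinate has law proportional to $e^{h_jx}\mu(dx)$. If $h_j\ge0$, it exceeds $1/\log p$ with probability at least $\mu(x>1/\log p)$. On the ball in \eqref{eq:goodnu}, at most $ck\log^4p$ null coordinates do so. The same argument applies to the negative side. Hence, for large $p$,
\[
\mu\bigl(|x|>1/\log p\bigr)\le6(ck\log^4p+1)/p\le p^{-1/2}.
\]
A signal coordinate has law $\mu_{h_j}$, where $\mu_t(dx)=e^{tx-\delta x^2/2-\Lambda(t)}\mu(dx)$. On the ball in \eqref{eq:goodnu}, at most $4ck\log^2p/R^2\le k/25$ signal coordinates are at most $R/2$. It follows that $\mu_R(x\le R/2)\le1/5+5/k\le1/2$, and therefore
\[
\Lambda(R+1)\ge\Lambda(R)+R/2-\log2 .
\]
Restricting the integral to $|x|\le1/\log p$ gives $\Lambda(R)\ge-2$. Hence $\Lambda(R+1)\ge1$ for large $p$. Since $R+1\le c'\log p$, both conditions in \eqref{eq:conditions} hold.

\medskip\noindent\textbf{3. One of the copies succeeds.}
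In the copy indexed by $t$, the variables $h_j-t$ are standard Gaussian, and two of them are independent unless their vertices are adjacent. A standard Gaussian has third absolute moment less than two. By Chebyshev's inequality, $\sum_j|h_j-t|^3\le2m$ fails with probability $O(1/m)$. There are $O(\log m)$ copies, so with high probability the bound holds in all of them. This event does not involve $\nu$.

We may thus condition on $(\nu,h)$ and apply Lemma~\ref{lem:gadget} to the copy indexed by $t^*=t^*(\nu)$. As $\ell$ is an integer, $\theta_j>\ell$ if and only if $\lceil\theta_j\rceil>\ell$. The set in the lemma is therefore among those examined, and the reduction accepts with high probability. With the sampler in place of an exact draw, it accepts with probability at least $1/2-o(1)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:product}}
\begin{proof}
The weight $e^{-x^2/(2\kappa)}$ decreases in $|x|$, so $\mu(|x|>1/\log p)\le\nu(|x|>1/\log p)\le p^{-1/2}$. For $t\ge0$, we also have
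\[
\Lambda(t)\ge\log\int e^{tx-x^2/2}\nu(dx)\ge t\sqrt{\log p}-(A_0+2)\log p .
\]
At $t=(A_0+3)\sqrt{\log p}=o(\log p)$, the right-hand side equals $\log p$. Hence \eqref{eq:conditions} holds for large $p$. The proof of Theorem~\ref{thm:iid} used the rate only to establish \eqref{eq:conditions}, so its first and third steps give the result.
\end{proof}

\end{document}
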